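# A GAP IN THE RATES OF CENTRAL LIMIT THEOREMS FOR MULTIVALUED MAPPINGS WITH GAUSSIAN POLYHEDRAL LIMITS

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper determines the rates at which a measurable multivalued mapping of a sample mean in $\mathbb R^d$ can approach a Gaussian random polyhedron. No differentiability or continuity is assumed. The limit is required to exist for Gaussian samples of every nonsingular covariance, with one bounded normalizing sequence and one constraint matrix.

If the limit has $r\ge1$ degrees of freedom, the error at sample size $\nu$ has order $\nu^{-\beta+o(1)}$, where either $\beta\le 1/(2r)$, or $\beta=1/2$ and $r\le d$. All these exponents $\beta\ge0$ occur. The same gap holds for selections whose limits are piecewise normal with bounded complexity.

## 1. Introduction

King [1], [2] proved a central limit theorem for closed-valued measurable multifunctions that are almost surely semi-differentiable. If $\mathbf z_\nu$ is the mean of $\nu$ independent, identically distributed observations with expectation $\bar z$ and covariance $\Sigma$, his conclusion has the form

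$$\tau_\nu^{-1}[F(\mathbf z_\nu)-\bar x]\xrightarrow[\mathcal D]{}\mathbf P_\Sigma ,\tag{1.1}$$

with $\tau_\nu=\nu^{-1/2}$. In his application to constraint systems, (1.1) holds for every $\Sigma$ and the limit is a *Gaussian random polyhedron* $\{x\mid Ax\le\mathbf b_\Sigma\}$.

We ask what other theorems with this conclusion become possible when the differentiability hypothesis is discarded. For limits with $r$ degrees of freedom, and $r\le d$, we show that $\tau_\nu=\nu^{-\beta+o(1)}$ and that the possible exponents form exactly the set

$$\Big[0,\frac1{2r}\Big]\cup\Big\{\frac12\Big\}.\tag{1.2}$$

Thus King's exponent cannot be increased, and a mapping that misses it misses it by at least a factor $r$. Three examples put the question in context.

**Example 1.1.** Let $F(z)$ be the feasible set of a smooth constraint system satisfying the Mangasarian–Fromovitz qualification at $(\bar z,\bar x)$. Then (1.1) holds, with $A$ formed from the active gradients [1; Example 2.6]. The Gaussian vector need not be recoverable from the limit. For instance,
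$$\{x\in\mathbb R^2\mid x_1\le\min(\mathbf b_1,\mathbf b_2),\ x_2\le\min(\mathbf b_3,\mathbf b_4)\},$$
with $\mathbf b$ standard normal, has two degrees of freedom and a non-normal vertex. Our theorem covers such limits.

**Example 1.2.** For any $\beta>0$, the function $f(z)=|z|^{2\beta-1}z$ satisfies $\nu^\beta f(\mathbf z_\nu)\xrightarrow[\mathcal D]{}f(\mathfrak z)$ when $\bar z=0$, with $\mathfrak z$ normal. For $\beta<1/2$ and nonsingular $\Sigma$, the limit has a bounded density and sub-Gaussian tails. Those properties alone therefore produce no gap.

**Example 1.3.** Under standard second-order conditions, solutions of sampled optimization problems have limits that are piecewise linear images of normal vectors; see King and Rockafellar [3]. Section 4 proves the gap for limits of this kind, when the solution is a function of a finite-dimensional sample mean.

Later delta theorems, such as those in [3] and Dentcheva [4], derive a limit from some form of derivative. Nonstandard asymptotics for Fréchet means are studied by Eltzner and Huckemann [5] and Nakabayashi [6]. We argue in the opposite direction, from the form of the limit to the rate. The closest results in that direction concern transformations that preserve normality exactly: analytic ones in Linnik and Eidlin [7], and invertible ones in Nabeya and Kariya [8] and Parthasarathy [9]. Here the hypothesis is only asymptotic, the mapping is arbitrary, and the observable limit need not be normal.

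The proof lets the covariance degenerate to rank one. If $\beta>1/(2r)$, the limit law must then collapse onto subspaces of lower dimension. After a rescaling, its Gaussian tails force one of these subspaces to vary in a Lipschitz manner with the direction of degeneration. This makes the collapse too fast for any $\beta<1/2$.

Throughout, $\Sigma$ is a positive definite $d\times d$ matrix and $\gamma_\Sigma=N(0,\Sigma)$. The space $\mathcal F(X)$ of closed subsets of $X=\mathbb R^n$ carries the compact metrizable topology of Kuratowski convergence [10]. For a measure $\mu$, we write $M\mu$ for its image under a linear map $M$, and $t\circ\mu$ for its image under $y\mapsto ty$. A *kernel* $Q$ is a Borel family of measures $Q(z,\cdot)$, $z\in\mathbb R^d$, of mass at most one. We put
$$Q\psi(z)=\int\psi(y)\,Q(z,dy),\qquad Q\gamma_\Sigma=\int Q(z,\cdot)\,\gamma_\Sigma(dz).$$
The measures $Q\gamma_\Sigma$ all have the same null sets.

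Section 2 states the main theorem and reduces it to a result about kernels, which is proved in Section 3. Section 4 treats selections, and Section 5 constructs the examples.

## 2. Rate Theorem for Multivalued Mappings

**Definition 2.1.** Let $C\subset\mathbb R^N$ be a closed convex cone with nonempty interior, and let $T$ be a linear map on $\mathbb R^N$. The *piece* $[T,C]$ is the image under $T$ of the standard normal measure restricted to $C$. Its *rank* is that of $T$. A measure is *piecewise normal of type $(N,J)$* if it is a sum of at most $J$ pieces. Its rank is the largest rank of a piece, which is the dimension of its support.

Fix an $m\times n$ matrix $A$ with rows $a_i$, and let $P(b)=\{x\mid Ax\le b\}$. An equation counts as two inequalities. A *Gaussian random polyhedron* is an almost surely nonempty set $\mathbf P=P(\mathbf b)$, where $\mathbf b$ is centered normal, possibly singular but not identically zero. It is determined by its support values
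$$\eta(\mathbf P)=\big(\sup\{a_i\cdot x\mid x\in\mathbf P\}\big)_{i\le m}.$$

By linear programming duality, $\eta_i(\mathbf P)$ is the minimum of $u\cdot\mathbf b$ over the vertices $u$ of $\{u\ge0\mid A^{\mathsf T}u=a_i\}$. Hence $\eta(\mathbf P)$ is piecewise normal, of a type depending only on $A$. Its rank is called the *rank*, or number of degrees of freedom, of $\mathbf P$. Some $\mathbf b_i$ is negative with probability $1/2$. Therefore the rank is at least one, and $\Pr\{0\notin\mathbf P\}\ge1/2$.

**Theorem 2.2.** *Let $F:\mathbb R^d\rightrightarrows X$ be closed-valued and measurable. Fix $\bar z$, $\bar x$, $A$ and a bounded sequence $\tau_\nu>0$. Suppose that for every $\Sigma$ the means of samples from $N(\bar z,\Sigma)$ satisfy (1.1), where $\mathbf P_\Sigma$ is a Gaussian random polyhedron with matrix $A$.*

*Then all $\mathbf P_\Sigma$ have the same rank $r$, and $\tau_\nu=\nu^{-\beta}\ell(\nu)$ with $\ell$ slowly varying, where*
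$$0\le\beta\le\frac1{2r},\qquad\text{or}\qquad\beta=\frac12\ \text{ and }\ r\le d.\tag{2.1}$$

We use the standard compactness property of Young measures.

**Lemma 2.3.** *Let $Q_i$ be kernels into a locally compact separable metric space $S$. Along a subsequence there is a kernel $Q$ such that $Q_i\psi\to Q\psi$ weak\* in $L^\infty(\mathbb R^d)$ for all $\psi\in C_0(S)$. In particular, $Q_i\gamma_\Sigma\to Q\gamma_\Sigma$ vaguely for every $\Sigma$.*

**Proof.** Adjoin a point at infinity to $S$ and give it the missing mass. The probability measures $\gamma_I(dz)Q_i(z,dy)$ are then tight. Disintegrate a weak limit with respect to its first marginal $\gamma_I$. This gives convergence against bounded continuous functions of $z$, which are dense in $L^1(\gamma_I)$. □

**Proof of Theorem 2.2.** Take $\bar z=0$ and $\bar x=0$. Apply Lemma 2.3 to the unit masses at $\tau_\nu^{-1}F(z/\sqrt\nu)\in\mathcal F(X)$. We obtain one kernel $Q$ such that $Q\gamma_\Sigma$ is the law of $\mathbf P_\Sigma$ for every $\Sigma$. The coordinates of $\eta$ are lower semicontinuous on $\mathcal F(X)$, hence Borel. So the laws $\mu_\Sigma$ of $\eta(\mathbf P_\Sigma)$ also come from one kernel. They have the same null sets, and therefore the same rank.

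Fix $t>0$ and let $\nu'=\lfloor\nu/t\rfloor$. The law of $\sqrt\nu\,\mathbf z_{\nu'}$ tends to $\gamma_{t\Sigma}$ in total variation. Thus
$$\tau_\nu^{-1}F(\mathbf z_{\nu'})\xrightarrow[\mathcal D]{}\mathbf P_{t\Sigma},\qquad \tau_{\nu'}^{-1}F(\mathbf z_{\nu'})\xrightarrow[\mathcal D]{}\mathbf P_\Sigma .$$
The distances of these sets from the origin converge to finite random variables that are not almost surely zero. By convergence of types, $\tau_{\nu'}/\tau_\nu$ has a limit $c(t)\in(0,\infty)$, and $\mathbf P_{t\Sigma}$ is distributed as $c(t)\mathbf P_\Sigma$.

The function $c$ is measurable and multiplicative, so $c(t)=t^\beta$. Hence $\tau_\nu$ is regularly varying with index $-\beta$ [12], and $\beta\ge0$ because $\tau_\nu$ is bounded. Moreover $\mu_{t^2\Sigma}=t^{2\beta}\circ\mu_\Sigma$. Theorem 3.1 below, with $\alpha=2\beta$, gives (2.1). □

Taking distances from the origin gives a lower bound for the residual error considered in [1; Corollary 2.3].

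**Corollary 2.4.** *Under the conditions of Theorem 2.2, for every $\delta>0$,*
$$\liminf_\nu\Pr\{\operatorname{dist}(\bar x,F(\mathbf z_\nu))\ge\nu^{-1/2-\delta}\}\ge1/2 .$$
*Unless $\tau_\nu=\nu^{-1/2+o(1)}$, the same holds with $\nu^{-1/(2r)-\delta}$ in place of $\nu^{-1/2-\delta}$. The rate $\tau_\nu=\nu^{-1/3}$ is possible only when $r=1$.* □

## 3. Homogeneous Families of Piecewise Normal Measures

**Theorem 3.1.** *Let $Q$ be a kernel into $\mathbb R^m$ and let $\alpha\ge0$. Suppose the measures $\mu_\Sigma=Q\gamma_\Sigma$ are piecewise normal of one type $(N,J)$, have rank $r\ge1$, and satisfy*
$$\mu_{t^2\Sigma}=t^\alpha\circ\mu_\Sigma\qquad\text{for all }t>0\text{ and all }\Sigma.\tag{3.1}$$
*Then either $\alpha r\le1$, or $\alpha=1$ and $r\le d$.*

We begin with two lemmas on piecewise normal measures.

**Lemma 3.2.** (a) *Any sequence of pieces $[T_i,C_i]$, with $N$ fixed, has a subsequence of one of two kinds. Either $T_i\to T$ and the pieces converge weakly to zero or to a piece $[T,C]$, or $\|T_i\|\to\infty$ and all their mass escapes to infinity. In particular, type $(N,J)$ is preserved under vague limits.*

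(b) *If $\mu$ is piecewise normal of rank $k$ and $\mu\le t^q\,(t^\alpha\circ\mu)$ for all $t\ge1$, then $\alpha k\le q$.*

**Proof.** (a) Pass to a subsequence along which $C_i$ converges to a closed convex cone. The indicators then converge almost everywhere. If $T_i$ converges, apply dominated convergence. If $\|T_i\|\to\infty$ and $T_i/\|T_i\|$ converges, then $|T_ib|\to\infty$ for almost every $b$.

(b) Let $S$ be the complement of the ranges of the pieces of rank below $k$, and let $B_\delta$ be the ball of radius $\delta$ about the origin. Every piece of rank $k$ is dominated by a $k$-dimensional normal law. Hence
$$0<\mu(S\cap B_1)\le t^q\mu(S\cap B_{t^{-\alpha}})=O(t^{q-\alpha k}).$$
Let $t\to\infty$. □

For $\mu=\sum_j[T_j,C_j]$, define the compact star-shaped set
$$\mathcal E(\mu)=\{0\}\cup\bigcup_jT_j(C_j\cap B_1),$$
where $B_1$ is the closed unit ball. Clearly $\mathcal E(M\mu)=M\mathcal E(\mu)$. Let $\Psi$ be the class of continuous functions $\psi\ge0$ that are positively homogeneous of degree one.

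**Lemma 3.3.** *For $\psi\in\Psi$,*
$$\lim_{p\to\infty}\sqrt{e/p}\,\Big(\int\psi^p\,d\mu\Big)^{1/p}=\max_{\mathcal E(\mu)}\psi .\tag{3.2}$$
*Inclusion between two sets $\mathcal E(\mu)$ can be tested by comparing these maxima for a fixed countable family of $\psi$. Consequently $\mathcal E(\mu)$ depends only on $\mu$, and $\mu\le c\mu'$ implies $\mathcal E(\mu)\subset\mathcal E(\mu')$.*

**Proof.** Use polar coordinates in each piece. The radial $L^p$ norm is asymptotic to $\sqrt{p/e}$. The angular $L^p$ norm tends to the maximum, because $C_j$ is the closure of its interior.

If $y\notin\mathcal E(\mu)$, then for large $L$ the function
$$\psi(x)=\big(|x|-L\,\big|x-|x|\,y/|y|\big|\big)_+$$
satisfies $\psi(y)>\max_{\mathcal E(\mu)}\psi$. A countable family whose restrictions to the sphere are uniformly dense therefore suffices. □

We now start the proof of Theorem 3.1. Since $\gamma_I\le t^d\gamma_{t^2I}$ for $t\ge1$, Lemma 3.2(b) gives $\alpha r\le d$. **Assume from now on that $\alpha r>1$.** Then $d\ge2$, and it remains to prove $\alpha=1$.

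Choose the range of a piece of $\mu_I$ of rank $r$, and identify it with $\mathbb R^r$. Restrict $Q$ to this subspace, deleting the finitely many proper subspaces that carry the singular part of $\mu_I$ there. Because the null sets are common, each restricted $\mu_\Sigma$ is nonzero and absolutely continuous. It is the sum of those pieces of $\mu_\Sigma$ whose range is $\mathbb R^r$.

Keeping $d,r,N,\alpha$ fixed, call a family $\mu_\Sigma=Q\gamma_\Sigma$ on $\mathbb R^r$ *admissible* if it satisfies (3.1) and each member is a nonempty sum of boundedly many pieces of rank $r$. The least such bound is its *length*. We have just produced an admissible family. For each member of any admissible family we fix a representation respecting its length.

Write $z=(s,u)\in\mathbb R\times\mathbb R^{d-1}$. For $w\in\mathbb R^{d-1}$ put
$$\theta_w=(1,w),\qquad L_{w,\varepsilon}(s,u)=(s,\,sw+\varepsilon u).$$
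With $\gamma_1$ the standard normal law on $\mathbb R$, define
$$\mu^z=\int Q(sz,\cdot)\,\gamma_1(ds).$$
This is the measure associated with the degenerate covariance $zz^{\mathsf T}$.

Take a countable dense subset of $C_0(\mathbb R^r)$ and adjoin the constant $1$. Call $w$ *regular* if, for each of these functions $\psi$ and almost every $s$, the point $sw$ is a Lebesgue point of $Q\psi(s,\cdot)$. By Fubini's theorem almost every $w$ is regular. For regular $w$ and these $\psi$, dominated convergence gives
$$Q\psi(L_{w,\varepsilon}z)\to Q\psi(s\theta_w)\quad\text{in }L^1(\gamma_\Sigma)\text{ as }\varepsilon\downarrow0,\text{ for every }\Sigma.\tag{3.3}$$

**Lemma 3.4.** *Let $(\mu_\Sigma)$ be admissible of length $J$.*

(a) *For regular $w$ and every $\Sigma$,*
$$\mu_{L_{w,\varepsilon}\Sigma L_{w,\varepsilon}^{\mathsf T}}\to\Sigma_{11}^{\alpha/2}\circ\mu^{\theta_w}\quad\text{weakly as }\varepsilon\downarrow0.$$
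*Moreover $\mu^{s\theta_w}=|s|^\alpha\circ\mu^{\theta_w}$ for $s\neq0$, and $\mu^{\theta_w}$ is a sum of at most $J$ pieces, each of rank at most $1/\alpha$.*

(b) *For every Borel cone $\Gamma$, we have $\mu_\Sigma(\Gamma)=\int\mu^z(\Gamma)\,\gamma_\Sigma(dz)$.*

(c) *For each $\Sigma$ and almost every $w$,*
$$\mathcal E(\mu^{\theta_w})\subset|\Sigma^{-1/2}\theta_w|^\alpha\,\mathcal E(\mu_\Sigma).$$

**Proof.** (a) By (3.3) the weak limit is $\mu^{\sqrt{\Sigma_{11}}\,\theta_w}$. Comparing $\Sigma=s^2I$ with $\Sigma=I$ by means of (3.1) gives the scaling rule. Lemma 3.2(a) bounds the number of pieces. Since $\mu^{\theta_w}\le t\mu^{t\theta_w}$ for $t\ge1$, Lemma 3.2(b) bounds their ranks.

(b) Fubini's theorem and (3.1) give
$$\int\mu^z\,\gamma_\Sigma(dz)=\int\big(|s|^\alpha\circ\mu_\Sigma\big)\,\gamma_1(ds).\tag{3.4}$$
Evaluate both sides on $\Gamma$.

(c) Integrate $\psi^p$ in (3.4), where $\psi\in\Psi$. Write $z=R\,\Sigma^{1/2}\omega$, with $\omega$ uniform on the sphere and $R$ an independent $\chi_d$ variable. Since $ER^{\alpha p}\ge\int|s|^{\alpha p}\gamma_1(ds)$, we obtain
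$$\int d\omega\int\psi^p\,d\mu^{\Sigma^{1/2}\omega}\le\int\psi^p\,d\mu_\Sigma .$$
Divide by $(c\sqrt{p/e})^p$, where $c>\max_{\mathcal E(\mu_\Sigma)}\psi$. The right side tends to zero by (3.2). Fatou's lemma and (3.2) then show that $\psi\le c$ on $\mathcal E(\mu^{\Sigma^{1/2}\omega})$ for almost every $\omega$. Use countably many pairs $(\psi,c)$ and rescale. □

The next lemma says that a family of least length loses nothing under rescaling.

**Lemma 3.5.** *Let $(\mu_\Sigma)$ have the least length $J$ among admissible families. Let $w$ be regular, $\varepsilon_i\downarrow0$ and $L_i=L_{w,\varepsilon_i}$. Let $[T_i,C_i]$ be pieces of $\mu_{L_iL_i^{\mathsf T}}$ with masses bounded away from zero. Suppose $M_i$ are $r\times r$ matrices such that $M_iT_i$ converges to a matrix of rank $r$. Then, along a subsequence:*

(a) *$M_i\mu_{L_i\Sigma L_i^{\mathsf T}}\to\lambda_\Sigma$ weakly for every $\Sigma$, where $(\lambda_\Sigma)$ is admissible of length $J$;*

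(b) *for some $\Sigma^*$, the matrices $M_iT$ are uniformly bounded as $[T,C]$ runs over the pieces of $\mu_{L_i\Sigma^*L_i^{\mathsf T}}$.*

**Proof.** Apply Lemma 2.3 to the kernels $z\mapsto M_iQ(L_iz,\cdot)$. The measures in (a) then have vague limits that come from one kernel, satisfy (3.1), and have type $(N,J)$. Let $\lambda_\Sigma$ be their absolutely continuous parts. Deleting finitely many proper subspaces as before gives $\lambda_\Sigma=Q'\gamma_\Sigma$ for one kernel $Q'$. The distinguished pieces show that $\lambda_I\ne0$. Thus $(\lambda_\Sigma)$ is admissible, and by minimality its length is $J$.

Choose $\Sigma^*$ for which $\lambda_{\Sigma^*}$ needs $J$ pieces. Along any further subsequence given by Lemma 3.2(a), all pieces of $M_i\mu_{L_i\Sigma^*L_i^{\mathsf T}}$ must converge weakly to pieces of rank $r$. Otherwise fewer than $J$ would remain. This proves (b), and also proves (a) at $\Sigma^*$.

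By (3.3) with $\psi=1$,
$$Q'(z,\mathbb R^r)\le Q(s\theta_w,\mathbb R^r)\quad\text{for almost every }z=(s,u).$$
Weak convergence at $\Sigma^*$ shows that the two sides have equal $\gamma_{\Sigma^*}$-integrals. They are therefore equal almost everywhere. So for every $\Sigma$ the total masses in (a) converge to that of $\lambda_\Sigma$. The vague limit must then be $\lambda_\Sigma$ itself, and the convergence is weak. □

**Proof of Theorem 3.1, concluded.** Define the *boundary rank* of an admissible family as the largest $k$ such that $\mu^{\theta_w}$ has rank $k$ for a non-null set of $w$. Lemma 3.4(b), with $\Gamma=\mathbb R^r\setminus\{0\}$, and Lemma 3.4(a) give
$$1\le k\le1/\alpha<r .$$
In particular $\alpha\le1$. Among the admissible families of least length $J$, choose one whose boundary rank $k$ is largest.

*Step 1: a family with a simple marginal.* Choose a regular $w$ for which $\mu^{\theta_w}$ has rank $k$. By Lemmas 3.2(a) and 3.4(a), along some sequence $\varepsilon_i\downarrow0$ there are pieces $[T_i,C_i]$ of $\mu_{L_iL_i^{\mathsf T}}$ converging to a piece $[T,C]$ of rank $k$.

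Choose $\pi_0:\mathbb R^r\to\mathbb R^k$ such that $\pi_0T$ has rank $k$. Let the first $k$ rows of $M_i$ be those of $\pi_0$. Since $T_i$ has rank $r$, the other rows can be chosen so that the last $r-k$ rows of $M_iT_i$ are orthonormal and orthogonal to the first $k$. Along a subsequence Lemma 3.5 applies.

It gives an admissible family $(\lambda_\Sigma)$ of length $J$, whose boundary rank is at most $k$ by our choice. If $\pi$ is the projection on the first $k$ coordinates, then
$$\pi\lambda_\Sigma=\Sigma_{11}^{\alpha/2}\circ\rho,\tag{3.5}$$
where $\rho=\pi_0\mu^{\theta_w}$ has rank $k$. From now on we work with $\lambda$, and regularity refers to its kernel. By Lemma 3.4(a), $\pi\lambda^{\theta_{w'}}=\rho$ for every regular $w'$.

*Step 2: a Lipschitz estimate.* For $c>0$, let $W_c$ be the set of regular $w'$ such that $\lambda^{\theta_{w'}}$ is a sum of at most $J$ pieces, each of rank at most $k$ and mass at least $c$. The sets $W_{1/j}$ cover almost all of $\mathbb R^{d-1}$. Fix $c$ for which $W_c$ has positive outer measure, and now let $w\in W_c$ be a point of outer density one. Put
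$$\Sigma_\varepsilon=L_{w,\varepsilon}L_{w,\varepsilon}^{\mathsf T},\qquad\lambda_{\Sigma_1}=\sum_j[S_j,D_j].$$

The compact set $\mathcal E(\rho)\subset\mathbb R^k$ has nonempty interior. We can therefore choose a set $V$ of $J(k-1)+1$ vectors, any $k$ of them linearly independent, such that
$$v\in\mathcal E(\rho),\qquad tv\notin\mathcal E(\rho)\ \text{ for }t>1\qquad(v\in V).$$
Whenever the closed convex set $\{b\in D_j\mid\pi S_jb=v\}$ is nonempty, let $b_{j,v}$ be its point of least norm. By (3.5), $\pi\mathcal E(\lambda_{\Sigma_1})=\mathcal E(\rho)$, so $|b_{j,v}|\ge1$. The projection inequality shows that every $b$ in this convex set satisfies
$$|b-b_{j,v}|^2\le|b|^2-|b_{j,v}|^2\le|b|^2-1.\tag{3.6}$$

Let $w'\in W_c$ lie outside the null set of Lemma 3.4(c) for $\Sigma_1$. Each $v\in V$ is the projection of a point of $\mathcal E(\lambda^{\theta_{w'}})$. By the pigeonhole principle, one piece of $\lambda^{\theta_{w'}}$ supplies such points $y_1,\dots,y_k$ for $k$ distinct vectors $v_1,\dots,v_k$. That piece has rank at most $k$, so its range is spanned by $y_1,\dots,y_k$.

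We have $|\Sigma_1^{-1/2}\theta_{w'}|^2=1+|w'-w|^2$. By Lemma 3.4(c), each $y_l$ equals $S_jb$ for some $j=j(l)$ and some $b\in D_j$ with
$$|b|^2\le(1+|w'-w|^2)^\alpha\le1+|w'-w|^2 .$$
Then (3.6) gives
$$|y_l-S_jb_{j,v_l}|\le\|S_j\|\,|w'-w|.\tag{3.7}$$

Since $k<r$, some unit vector $\xi$ is orthogonal to the $k$ points $S_{j(l)}b_{j(l),v_l}$. Only finitely many such $k$-tuples exist, so $\xi$ can be taken from a finite set $\Xi$ independent of $w'$. If $y=\sum_lt_ly_l$, then $\pi y=\sum_lt_lv_l$, and hence $|t_l|=O(|y|)$ uniformly. By (3.7), there is a constant $c_1$, independent of $w'$, such that $|\xi\cdot y|\le c_1|w'-w|\,|y|$ on the range of the piece.

Define the cone
$$\Gamma_\varepsilon=\bigcup_{\xi\in\Xi}\{y\mid|\xi\cdot y|\le c_1\varepsilon|y|\}.$$
We have shown that
$$\lambda^{\theta_{w'}}(\Gamma_\varepsilon)\ge c\quad\text{for almost every }w'\in W_c\text{ with }|w'-w|\le\varepsilon.\tag{3.8}$$

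*Step 3: the speed of collapse.* For small $\varepsilon$, the measurable set of $w'$ satisfying the inequality in (3.8) fills at least half the ball of radius $\varepsilon$ about $w$. Under $\gamma_{\Sigma_\varepsilon}$, the vector $z$ is a multiple of $\theta_{w'}$ with $w'=w+\varepsilon u/s$, where $(s,u)$ is standard normal. The variable $u/s$ has a positive continuous density. Lemma 3.4(b) therefore gives
$$\liminf_{\varepsilon\downarrow0}\lambda_{\Sigma_\varepsilon}(\Gamma_\varepsilon)>0 .$$

Consequently there are $\varepsilon_i\downarrow0$, a fixed $\xi\in\Xi$ and pieces $[T_i,C_i]$ of $\lambda_{\Sigma_{\varepsilon_i}}$ for which the sets
$$\{b\in C_i\mid|\xi\cdot T_ib|\le c_1\varepsilon_i|T_ib|\}$$
have Gaussian measure bounded away from zero. The measures $\lambda_{\Sigma_{\varepsilon_i}}$ converge weakly, so the $T_i$ are bounded by Lemma 3.2(a). Thus $|T_i^{\mathsf T}\xi\cdot b|=O(\varepsilon_i)|b|$ on sets of Gaussian measure bounded away from zero. This forces
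$$|T_i^{\mathsf T}\xi|=O(\varepsilon_i).$$

Put $M_i=(T_iT_i^{\mathsf T})^{-1/2}$ and $L_i=L_{w,\varepsilon_i}$. The rows of $M_iT_i$ are orthonormal, so Lemma 3.5 applies to $\lambda$ along a subsequence. By part (b) of that lemma, every piece $[T,C]$ of $\lambda_{L_i\Sigma^*L_i^{\mathsf T}}$ satisfies
$$|T^{\mathsf T}\xi|\le\|M_iT\|\,|M_i^{-1}\xi|=\|M_iT\|\,|T_i^{\mathsf T}\xi|=O(\varepsilon_i).$$
Hence $|\xi\cdot y|=O(\varepsilon_i)$ uniformly on $\mathcal E(\lambda_{L_i\Sigma^*L_i^{\mathsf T}})$.

On the other hand, $L_i\Sigma^*L_i^{\mathsf T}\succeq(c_2\varepsilon_i)^2I$ for some $c_2>0$. If $\Sigma\preceq\Sigma'$, then $\gamma_\Sigma$ is at most a constant multiple of $\gamma_{\Sigma'}$. Lemma 3.3 and (3.1) therefore give
$$\mathcal E(\lambda_{L_i\Sigma^*L_i^{\mathsf T}})\supset(c_2\varepsilon_i)^\alpha\,\mathcal E(\lambda_I).$$
The set $\mathcal E(\lambda_I)$ has nonempty interior. So $\varepsilon_i^\alpha=O(\varepsilon_i)$, which means $\alpha\ge1$. Hence $\alpha=1$. □

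## 4. Rate Theorem for Selections

The next result applies to any Borel selection of a multifunction. It requires no single-valuedness of the multifunction, and no convergence of its values as sets.

**Theorem 4.1.** *Let $f:\mathbb R^d\to X$ be Borel and let $\tau_\nu>0$ be bounded. Suppose that for every $\Sigma$, under sampling from $N(\bar z,\Sigma)$, the law of $\tau_\nu^{-1}[f(\mathbf z_\nu)-\bar x]$ converges weakly to a piecewise normal law $\mu_\Sigma$. Assume that $\mu_\Sigma$ is not concentrated at the origin and that its type $(N,J)$ does not depend on $\Sigma$.*

*Then the $\mu_\Sigma$ have a common rank $r\ge1$, and $\tau_\nu=\nu^{-\beta}\ell(\nu)$ with $\ell$ slowly varying and $\beta$ as in (2.1).*

**Proof.** Apply Lemma 2.3 to the unit masses at $\tau_\nu^{-1}[f(\bar z+z/\sqrt\nu)-\bar x]\in X$. This gives $\mu_\Sigma=Q\gamma_\Sigma$. The convergence of types argument of Section 2, applied to norms, gives regular variation and (3.1) with $\alpha=2\beta\ge0$. Now apply Theorem 3.1. □

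## 5. Mappings That Attain the Rates

We now show that every exponent allowed by (2.1) occurs. Take $\bar z=0$ and $\bar x=0$. In this section the observations may have *any* common law with mean zero and finite nonsingular covariance $\Sigma$, including lattice laws. The first lemma extracts independent noise from the sample mean.

**Lemma 5.1.** *For every probability law $\Lambda$ on $\mathbb R^k$ there is a function $W:\mathbb R^d\to\mathbb R^k$ with the following properties. It is continuous off the origin, where $|W(z)|\le\log^2|z|$. For every such sampling law, the law of $(\sqrt\nu\,\mathbf z_\nu,W(\mathbf z_\nu))$ tends to $\gamma_\Sigma\otimes\Lambda$.*

**Proof.** Approximating $\Lambda$ by finitely supported laws, choose Lipschitz loops $[0,1]\to\mathbb R^k$, based at the origin, whose occupation measures tend to $\Lambda$. Concatenate them, starting with the zero loop and repeating each sufficiently often. This gives $h:[0,\infty)\to\mathbb R^k$ that is $j$-Lipschitz on $[j,j+1]$ and whose occupation measure there tends to $\Lambda$. Put $W(z)=h(\log^2|z|)$ and $W(0)=0$.

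For bounded continuous $\psi$, the substitution $v=(l+t)^2$ shows that
$$\int_{l_1}^{l_2}\psi\big(h((l+t)^2)\big)\,dl\to(l_2-l_1)\int\psi\,d\Lambda\qquad(t\to\infty).$$
Take $l=-\log|z|$ and $t=\frac12\log\nu$. By polar coordinates and the density of step functions in $L^1(\mathbb R)$, the functions $\psi(W(z/\sqrt\nu))$ tend weak\* in $L^\infty(\mathbb R^d)$ to $\int\psi\,d\Lambda$. Hence the law of $(\mathfrak z_\nu,W(\mathfrak z_\nu/\sqrt\nu))$ tends to $\gamma_\Sigma\otimes\Lambda$ whenever that of $\mathfrak z_\nu$ tends to $\gamma_\Sigma$ in total variation.

Let $\mathbf u$ be independent of the sample, with compactly supported characteristic function. Put $\mathfrak z_\nu=\sqrt\nu\,\mathbf z_\nu+\nu^{-1/4}\mathbf u$. Its characteristic function vanishes outside a ball of radius $O(\nu^{1/4})$. On that ball it is bounded by $e^{-c|\xi|^2}$ for some $c>0$ and all large $\nu$. Dominated convergence, Fourier inversion and Scheffé's lemma give convergence in total variation.

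Finally, $|\sqrt\nu\,\mathbf z_\nu|$ and its reciprocal are asymptotically bounded in probability. The Lipschitz bound on $h$ then yields
$$W(\mathfrak z_\nu/\sqrt\nu)-W(\mathbf z_\nu)=O_P(\nu^{-1/4}\log^3\nu).\qquad\square$$

**Lemma 5.2.** *Let $0\le\alpha k\le1$ and let $\mathbf s$ be standard normal on $\mathbb R$. There is an independent random vector $\mathbf w$ such that $|\mathbf s|^\alpha\mathbf w$ is standard normal in $\mathbb R^k$.*

**Proof.** For $\alpha=0$ this is trivial. For $\alpha>0$, a standard positive $\alpha$-stable variable $\mathbf S$, equal to $1$ if $\alpha=1$, satisfies
$$E\,\mathbf S^{-\alpha p}=\frac{\Gamma(1+p)}{\Gamma(1+\alpha p)},\qquad p>0;$$
see [14]. Weighting the law of $\mathbf S^{-\alpha}$ by its power $k/2$ gives a variable $\mathbf M$ with
$$E\,\mathbf M^p=\frac{\Gamma(k/2+p)\,\Gamma(\alpha k/2)}{\Gamma(k/2)\,\Gamma(\alpha k/2+\alpha p)} .$$

Let $\mathbf B$ be beta distributed with parameters $\alpha k/2$ and $(1-\alpha k)/2$, with $\mathbf B=1$ if $\alpha k=1$. Let $\boldsymbol\omega$ be uniform on the unit sphere, and take all these variables independent. Then $\mathbf B\mathbf s^2/2$ is gamma distributed with shape $\alpha k/2$. Comparing moments shows that $(\mathbf B\mathbf s^2/2)^\alpha\mathbf M$ is gamma distributed with shape $k/2$. So $\mathbf w=(2(\mathbf B/2)^\alpha\mathbf M)^{1/2}\boldsymbol\omega$ has the required property. □

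**Theorem 5.3.** *Let $\mathbf P=P(B\mathbf y)$ be a Gaussian random polyhedron, with $\mathbf y$ standard normal in $\mathbb R^k$, and let $0\le\beta\le1/(2k)$. There is a Borel function $f:\mathbb R^d\to\mathbb R^k$, continuous if $\beta>0$, such that with $F(z)=P(Bf(z))$,*
$$\nu^\beta f(\mathbf z_\nu)\xrightarrow[\mathcal D]{}\Sigma_{11}^\beta\,\mathbf y,\qquad\nu^\beta F(\mathbf z_\nu)\xrightarrow[\mathcal D]{}\Sigma_{11}^\beta\,\mathbf P$$
*for every sampling law with mean zero and finite nonsingular covariance $\Sigma$. Moreover, for every $d$ and $r$, each exponent allowed by (2.1) occurs in Theorems 2.2 and 4.1.*

**Proof.** Let $\Lambda$ be the law of $\mathbf w$ in Lemma 5.2, with $\alpha=2\beta$, and take $W$ from Lemma 5.1. Put
$$f(z)=|z_1|^{2\beta}\,W(z).$$
The bound on $W$ gives continuity at the origin when $\beta>0$. The two lemmas give the first limit.

The domain of $P$ is closed, so it contains the range of $B$. On its domain $P$ is positively homogeneous, and it is Lipschitz in the Hausdorff distance by Hoffman's bound [15]. The second limit follows by continuous mapping.

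The choice $k=r$ and $A=B=I$ gives rank $r$ with any $\beta\in[0,1/(2r)]$. If $r\le d$, then $f(z)=(z_1,\dots,z_r)$ gives rank $r$ with $\beta=1/2$. □

**Example 5.4.** The gap disappears if the limit formula is required only for observations with uncorrelated coordinates. Let $r=d\ge2$ and $0<\beta<1/2$. In Lemma 5.1, take $\Lambda$ to be the product of $d$ copies of the law from Lemma 5.2 with $k=1$ and $\alpha=2\beta$. Define
$$f_i(z)=|z_i|^{2\beta}W_i(z),\qquad F(z)=\{x\mid x\le f(z)\}.$$
For every diagonal $\Sigma$, the law of $\nu^\beta f(\mathbf z_\nu)$ tends to $N(0,\operatorname{diag}(\Sigma_{ii}^{2\beta}))$. Hence $\nu^\beta F(\mathbf z_\nu)$ tends to a Gaussian random polyhedron of rank $d$, even when $1/(2d)<\beta<1/2$.

**Remark 5.5.** The proof of Theorem 2.2 uses covariances of arbitrarily large condition number. We do not know whether the gap persists when the hypothesis is imposed only on a nonempty open set of covariances.

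## Acknowledgements

Several standard devices are borrowed. The scaling argument in Section 2 follows Lamperti [11]. The repeated passage to rescaled limits in Section 3 is modelled on the tangent measure method of Preiss [13]. Lemma 5.2 is a form of the gamma–stable factorization in Shanbhag and Sreehari [14].
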